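# Rounding the cut LP for Steiner $k$-edge-connectivity with logarithmic additive loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a minimum-cost subgraph with $k$ edge-disjoint paths between every two of $t$ terminals. We show that any solution $x$ of the natural LP relaxation can be rounded, in randomized polynomial time, to a subgraph that contains each edge $e$ with probability at most $\frac43x_e$ and in which the terminals are always $(k-O(\log t))$-edge-connected. Relative to this LP, the factor $\frac43$ is best possible for every connectivity loss $o(k)$. If half-integral values are allowed, we obtain the factor $1+\varepsilon$ with loss $O(\varepsilon^{-1}\log t)$. The results hold in arbitrary undirected graphs, for one set of terminals with a common requirement $k$.

*Keywords:* Linear programming relaxations; Survivable network design; Iterative rounding; Bicriteria approximation

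## 1. Introduction

In the *Steiner $k$-edge-connected subgraph problem* we are given an undirected graph $G=(V,E)$ with non-negative edge-costs, a set $T\subseteq V$ of $t\ge2$ terminals, and an integer $k$. The task is to find a cheapest subgraph with $k$ edge-disjoint paths between every two terminals. The graph may have parallel edges, but each edge can be bought only once. This is the uniform case of the Survivable Network Design Problem (SNDP). When $T=V$ it is the $k$-edge-connected spanning subgraph problem ($k$-ECSS).

Jain [9] obtained a 2-approximation for the SNDP by finding an edge of value at least $\frac12$ in every extreme point of the cut LP. Nagarajan, Ravi and Singh [11] gave a short token-counting proof, which also finds an edge of value 1 when the requirements are even. Edges of value 1 are bought at no loss, so one may hope that giving up a little connectivity removes the factor 2.

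For $k$-ECSS this is true. Hershkowitz, Klein and Zenklusen [7] obtained connectivity $k-10$ at the cost of the LP. Kumar and Swamy [10] and Nutov [12] improved this to $k-2$ for even $k$ and $k-3$ for odd $k$. Kumar and Swamy asked whether such additive guarantees extend to more general network design problems. We show that non-terminal vertices change the answer, and we determine the right cost factor.

**Theorem 1.1.** *Given a feasible solution $x$ of the LP relaxation for the Steiner $k$-edge-connected subgraph problem, a randomized polynomial-time algorithm finds a subgraph that contains each edge $e$ with probability at most $\frac43x_e$ and in which the terminals are always $(k-O(\log t))$-edge-connected.*

**Theorem 1.2.** *Given such an $x$ and $0<\varepsilon\le1$, a randomized polynomial-time algorithm finds $z\in\{0,\frac12,1\}^E$ such that $\mathbb E[z]\le(1+\varepsilon)x$ and every cut separating two terminals has $z$-value at least $k-O(\varepsilon^{-1}\log t)$.*

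**Theorem 1.3.** *For every $k$ there is an instance with three terminals in which every subgraph of terminal connectivity $k-\lambda$ costs at least $\frac43-\frac{2\lambda}{k}$ times the LP optimum.*

Thus, when $k$ is large compared with $\log t$, nearly full connectivity costs $\frac43$ times the LP in the worst case. We know of no published factor below 2 for this problem with loss $o(k)$. Applying Theorem 1.1 to $\frac34x$ gives connectivity $\frac34k-O(\log t)$ at expected cost at most that of $x$. The same scaling of Jain's theorem gives $\lfloor k/2\rfloor$, and Theorem 1.3 rules out more than $\frac56k$.

The loss in Theorem 1.1 does not depend on $k$ or on the number of non-terminals. The hidden constant is large, and the theorem says nothing when $k$ is below the loss. We do not show that the logarithm is necessary, and we do not treat non-uniform requirements.

The closest earlier result with the factor $\frac43$ is due to Fukunaga [5]. It concerns the terminal backup problem, where each terminal only needs paths to the set of all other terminals. That LP is half-integral (see also Hirai [8]), and its half-edges are rounded along cycles. We borrow this idea, but our LP is not half-integral, and most of our work goes into reaching such cycles. If unlimited copies of edges are allowed, non-terminals can be eliminated by the parsimonious property [6]; Theorem 1.3 shows that this fails here.

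Our proof maintains a tree of minimum cuts along which the non-terminals are placed, in the spirit of the connectivity carcass of Dinitz and Vainshtein [4]. A token count, as in [9,11], shows that the fractional edges line up into few long alternating paths and some cycles. We cut the long paths into pieces, as is done for matchings in [2]. Here a careless cut destroys connectivity, and a cancellation rule identifies the safe places. The pieces are rounded by the linear-algebraic method of Beck and Fiala [1], with constant loss in each of $O(\log t)$ rounds. Cuts that cross the tree are ignored by the algorithm. They are verified at the end, using the fact behind the cactus representation [3] that a side of a minimum cut is internally $k/2$-connected.

**Notation.** We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)=\sum_{e\in F}x_e$. A set $S$ *splits* $T$ if $\emptyset\ne S\cap T\ne T$. Graphs have vertices and the auxiliary tree has nodes. A *branch node* is a node of degree at least 3.

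## 2. The LP relaxation and its decomposition

The LP relaxation has the following constraints.

$$
\text{(LP)}\qquad x(\delta(S))\ge k\quad\forall\,S\subseteq V\text{ splitting }T,\qquad\qquad 0\le x_e\le1\quad\forall\,e\in E.
$$

Theorems 1.1 and 1.2 are the two parts of the following theorem.

**Theorem 2.1.** *Let $x$ be a rational feasible solution to (LP). In randomized polynomial time one can find each of the following.*

A. *A vector $z\in\{0,1\}^E$ with $\mathbb E[z]\le\frac43x$ and $z(\delta(S))\ge k-O(\log t)$ for all $S$ splitting $T$.*

B. *For any integer $p\ge3$, a vector $z\in\{0,\frac12,1\}^E$ with $\mathbb E[z]\le(1+\frac1p)x$ and $z(\delta(S))\ge k-O(p\log t)$ for all $S$ splitting $T$.*

We prove both parts together, taking $p=3$ in part A.

First attach two new vertices to each terminal, each by $k$ parallel edges of $x$-value 1. Declare these $2t\ge4$ new vertices to be the only terminals. The solution remains feasible, and every terminal has degree exactly $k$. It suffices to prove the theorem for this instance, since a cut of the old graph extends to a cut of the same value in the new one.

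### 2.1. The tree

We maintain a tree $\Gamma$, whose edges are called *gates*, and a subdivision of $G$, whose edges are called *segments*. They are related as follows.

- Each vertex of $G$ is an *inner vertex* of one node. The leaves of $\Gamma$ correspond to the terminals, and a terminal is the only inner vertex of its leaf.
- Each subdivision vertex is a *port* of one gate. Its two segments belong to the two end nodes of that gate.
- The ends of a segment belonging to node $\tau$ are inner vertices of $\tau$ or ports of gates at $\tau$. They are never two ports of the same gate.

In Section 3 we also add artificial edges, called *chords*, which join ports of two different gates at a node. Every segment and chord has a non-negative *weight*.

For a set $X$ of gates at $\tau$ and a set $W$ of inner vertices of $\tau$, let $d_\tau(X,W)$ be the total weight of the edges of $\tau$ that have exactly one end in $W\cup\mathrm{ports}(X)$. Write $d_\tau(b)=d_\tau(\{b\},\emptyset)$. We maintain two conditions at non-leaf nodes:

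$$d_\tau(\{b\},W)\ge d_\tau(b)\qquad\text{for every gate $b$ at $\tau$ and every }W,\tag{1}$$

$$d_\tau(X,W)\ge k\qquad\text{if $X$ and its complement each contain at least two gates.}\tag{2}$$

Initially $\Gamma$ is a star with all non-terminals in its center, and the weights are given by $x$. Both conditions then hold.

By the max-flow min-cut theorem, (1) says that flow entering $\tau$ at the ports of $b$, up to the weights of the edges of $\tau$ there, can be routed within $\tau$ to ports of other gates. At a node of degree two with gates $b,b'$, it implies the *conservation equation* $d_\tau(b)=d_\tau(b')$. Edges between two ports contribute equally to both sides of (1), so their weights do not affect it.

A pair $(X,W)$ is *proper* if it contains at least two gates, or one gate and at least one inner vertex, and the same holds for its complement. To *split* $\tau$ along a proper pair, replace it by two nodes joined by a new gate. One receives $X$ and $W$, and the other receives the rest. Each edge between the two parts is subdivided by a new port, and both halves inherit its weight.

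We split whenever a proper pair satisfies (1) with equality. We also split whenever the minimum of the left-hand side of (2) is at most $k$, using a pair that attains it. In both cases $W$ minimizes $d_\tau(X,\cdot)$, which gives (1) for the new gate on both sides. All other conditions at the new nodes were conditions at $\tau$. Every node of degree two has an inner vertex, so there are $O(|V|)$ splits in total.

### 2.2. Tokens and strands

A *token* is an end, at an inner vertex, of a segment of fractional weight. By conservation, a node of degree two cannot have exactly one token.

Suppose it has exactly two, on distinct segments $e$ and $e'$ with inner ends $u$ and $u'$. The other ends of $e$ and $e'$ are then ports. If these ports belong to different gates, the two weights are equal. If they belong to the same gate, the weights sum to 1, and we call the node a *turn*. Let $\theta$ be the weight of $e$.

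**Lemma 2.2.** *Such a node satisfies (1) for every $\theta\in[0,1]$, provided the relation between the weights of $e$ and $e'$ is kept. For $\theta=\frac12$, the routing through the node can be chosen to leave capacity $\frac12$ unused on a $u$–$u'$ path of weight-1 edges.*

**Proof.** Consider flows from one gate to the other on the edges that have an inner end. Allow $e$ and $e'$ to carry any amount in $[0,1]$ in the forward direction. Require the other edges at ports to be saturated, and use the weights as capacities elsewhere. This flow polytope is integral, and its points satisfy the relation between $e$ and $e'$. It contains a point with $0<\theta<1$, so it contains integral flows $f_0$ and $f_1$ with $\theta=0$ and $\theta=1$.

Between inner vertices, $f_1-f_0$ is a unit flow between $u$ and $u'$. Let $R$ be a path in its flow decomposition, empty if $u=u'$. Adding $\theta$ units along $R$ to $f_0$ gives the routing for $\theta$. On each edge of $R$ the flow moves between two consecutive integers of $[-1,1]$. Hence the edge has weight 1 and carries $\frac12$ when $\theta=\frac12$. □

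The algorithm will *close* such nodes. A closed node is never split again, and the relation between $e$ and $e'$ is kept.

Fractional segments are grouped into *strands*. A strand is a sequence of segments in which consecutive ones either share a port or are the pair $e,e'$ of a closed node. It has one variable $\theta$, and each of its segments has weight $\theta$ or $1-\theta$, with one exception described in Section 3.1. Two segments have the same *sign* if they use the same one of these two expressions. The sign changes exactly at turns.

Initially each fractional edge is a strand. Closing a node joins two strand ends. If these belong to the same strand, we obtain a cycle. It is *odd* if it has an odd number of turns, in which case all its weights are $\frac12$. An even cycle keeps its variable and is treated as a path starting at that closed node. A strand is *open* if it has a token in a node that is not closed. When its variable reaches 0 or 1, it is fixed and no longer counts as a strand.

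### 2.3. Cancellation

A *letter* is a segment in a branch node whose ends are both ports. Traversing a subpath $P$ of a strand, we record each letter as $(\tau;b,b')$, meaning that it enters $\tau$ through $b$ and leaves through $b'$. Consecutive letters $(\tau;b,b')$ and $(\tau;b',b)$ *cancel*.

Cancel letters for as long as possible. As with reduced words in a free group, the resulting sequence of triples does not depend on the order of cancellations. We fix one order, and call the remaining letters *survivors*. A *bounce* is a pair of consecutive survivors in the same node. The bounces divide the survivors into *runs*. Let $\operatorname{bn}(P)$ be the number of bounces.

**Lemma 2.3.**

1. *Two letters that cancel have opposite signs and no survivor between them. A bounce has the form $(\tau;b_0,b_1),(\tau;b_1,b_2)$ with $b_0\ne b_2$, and its letters have opposite signs. A run has one sign and follows a path in $\Gamma$.*
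2. *A concatenation satisfies $\operatorname{bn}(PQ)\le\operatorname{bn}(P)+\operatorname{bn}(Q)+1$. Any sequence of splits increases $\operatorname{bn}(P)$ by at most 2.*
3. *If cancellation is performed cyclically on an odd cycle, at least three runs remain.*

**Proof.** Between consecutive letters, the strand stays in one path of degree-two nodes and reverses direction exactly at turns. If it returns to the node it left, it does so through the same gate and with the opposite sign. Otherwise it reaches the other end of the path with the same sign. Deleting a cancelling pair preserves this description for the two letters that become consecutive. This proves part 1, since a walk in a tree that never backtracks is a path.

A cancellation never increases the number of consecutive pairs lying in a common node. This gives the bound for $PQ$. Splits replace each letter by a nonempty sequence of letters along a path of $\Gamma$. Cancelling pairs still cancel, and this substitution does not increase the number of consecutive pairs in a common node. The only other new letters come from the two end segments of $P$. Each of these also follows a path of $\Gamma$, and so adds at most one bounce.

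For part 3, a cycle with no letters has an even number of turns, as does a cycle whose letters all cancel. Otherwise the number of bounces has the parity of the number of turns. It cannot equal one, because a run cannot leave through the gate by which it first entered. □

## 3. The rounding algorithm

Besides its weight, each segment has a *value*, which is the amount of it that we intend to buy. The two are equal except as specified below, and both are inherited under subdivision. At the end, $z_e$ is the minimum value of a segment of $e$.

### 3.1. Breaking a strand

Let $\beta_1,\dots,\beta_q$ be a run with a bounce at both ends and with weight $1-\theta\ge\frac12$. Let $\alpha$ and $\gamma$ be the survivors just before and after it; they have weight $\theta$. The strand has the form

$$\cdots\ \alpha\ \ J_1\ \ \beta_1\cdots\beta_q\ \ J_2\ \ \gamma\ \cdots,$$

where all letters of the subpaths $J_1$ and $J_2$ cancel. The part strictly between $\alpha$ and $\gamma$ is the *stretch* of the run.

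To *break* the strand at this run, we cut it as described next. The part containing $\alpha$ receives a variable $\theta_1$, and the part containing $\gamma$ receives a variable $\theta_2$. Both initially equal $\theta$. If the strand was a cycle, the two parts form one path, and $\theta_1$ determines $\theta_2$.

*Weights.* If $q\ge2$, cut at the port where $\beta_q$ begins. On each part the weights follow its variable.

If $q=1$, remove $\beta=\beta_1$ from the strand. The letters $\alpha,\beta,\gamma$ lie in one node. Write their ends, in order, as $\alpha=v_0v_1$, $\beta=v_2v_3$ and $\gamma=v_4v_5$. Add the chords $v_0v_3$ and $v_2v_5$; each joins different gates by Lemma 2.3. Assign the weights

$$
\alpha,\ v_0v_3:\ \frac{\theta_1}2,\qquad\quad \gamma,\ v_2v_5:\ \frac{\theta_2}2,\qquad\quad \beta:\ 1-\frac{\theta_1+\theta_2}2.\tag{3}
$$

All other weights follow the variable of their part.

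A break changes no $d_\tau(b)$, because $v_1,v_2$ belong to one gate and $v_3,v_4$ belong to one gate. It does not affect (1), and it decreases the left-hand side of (2) by at most $\theta\le\frac12$. We split immediately after each break, as in Section 2.1. This restores (2), and every gate created from (2) starts with total weight in $[k-\frac12,k]$.

*Values.* The letters $\alpha$ and $\gamma$ have values $\theta_1$ and $\theta_2$. In the stretch, every segment with the sign of the run receives value 1. The other segments of the stretch have value $\theta_1$ in $J_1$, value $\theta_2$ in $J_2$, and value 0 elsewhere.

### 3.2. A round

Let $D=5000p$. The algorithm performs all applicable splits, and then repeats the following round until no strand remains. Segments are initially *unmarked*.

**Step 1 (Walk).** During this step, each $d_\tau(b)$ is an affine function of the strand variables. We *watch* these functions for all branch nodes $\tau$ and gates $b$ present at the start of the round. We also watch the function of each gate created from (2) during the step.

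Consider the watched functions one at a time, as they appear. A function becomes a *guard* if its coefficient vector has $\ell_1$-distance more than $D$ from zero and from the vector of every earlier guard of this round.

Look for a nonzero direction, on the variables that are still fractional, that preserves the guards and the conservation equations of the non-closed nodes. In each of its two senses, find the first point at which a variable becomes integral or a split becomes applicable. Move to one of these two points at random, with expected displacement zero, and perform all applicable splits. Repeat until there is no such direction.

Before each move all proper inequalities at non-closed nodes are strict, so both step lengths are positive. Each move fixes a variable or causes a split.

**Step 2 (Close).** Close every non-closed node of degree two with exactly two tokens. These tokens lie on distinct segments: a segment with two inner ends occurs in no equation of Step 1, so it is no longer fractional.

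**Step 3 (Break).** Consider each strand formed from strands that were open at the start of the round. Its unmarked part is a concatenation of their unmarked parts. Scan these parts in order, collecting whole parts until the collected subpath has at least $2p+1$ bounces. Call this subpath a *block*.

The runs of a block alternate in sign. We can therefore select $p$ pairwise non-adjacent runs, each of weight at least $\frac12$ and with a bounce at both ends. Break at one of them, chosen uniformly at random. Mark the whole block, and continue the scan after it.

A new odd cycle in which the scan finds no block is treated separately. In part A, cancel cyclically, break at a uniformly random run, and mark the whole cycle. In part B, fix all its weights and values at $\frac12$.

Every block contains a break. Consequently each strand consists of at most one unmarked part and at most two marked parts, located at its broken ends. In particular, no segment is marked twice.

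### 3.3. Counting

**Lemma 3.1.** *A round that starts with $N$ strands has at most $\min\{N/54,\,8t\}$ guards.*

**Proof.** After its nodes of degree two are suppressed, $\Gamma$ has fewer than $4t$ edges. At most two functions are watched for each of these, which gives the second bound.

For the first bound we use Lemma 2.3. An unmarked part has at most $2p$ bounces when it is formed, and at most $2p+2$ later. Hence a block has at most $4p+3$ bounces. A marked part has at most $4p+3$ when it is formed, since its survivors are consecutive survivors of a block or of a short odd cycle. It has at most $4p+5$ later. Thus a strand has at most $10p+14$ bounces.

Bisect each gate of $\Gamma$, so that the pairs $(\tau,b)$ become the edges of a tree $\Gamma'$. Consider the coefficients of one variable in the watched functions, using the letters at the start of the round.

- Cancelling letters contribute zero.
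- Each run contributes plus or minus the indicator of a path in $\Gamma'$, and so does each end segment with an inner end.
- Each of the at most two broken ends contributes at most three further paths through (3), with coefficients $\pm\frac12$.

These remain paths under the splits of the round. There are at most $10p+23\le20p$ paths per variable, and hence at most $40pN$ path ends in total.

Delete the $g\ge1$ guards from $\Gamma'$. At least half of the $g+1$ components meet at most two guards. If a component meets one guard, every path through that guard ends in it. If it meets two, every path through exactly one of them ends in it. By the choice of guards, each such component contains more than $D$ path ends. Therefore $g\le80pN/D\le N/54$. □

**Lemma 3.2.** *There are $O(\log t)$ rounds. At termination, $|d_\tau(b)-k|\le\Delta$ for every branch node $\tau$ and every gate $b$ at $\tau$, where $\Delta=O(p\log t)$.*

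**Proof.** Suppose a round starts with $N$ strands, of which $N_o$ are open, and has $g$ guards. At the end of Step 1, let $n$ variables be fractional. Among the non-closed nodes of degree two, let $a_2$ have two tokens and let $a_3$ have at least three. Since no direction exists, $n\le g+a_2+a_3$.

After Step 2 there are $s=n-a_2$ strands other than new cycles. Each has at most two ends, so $3a_3\le2s$. Hence $s\le g+\frac23s$, that is, $s\le3g$.

There are at most $N_o$ new cycles and at most $N_o$ blocks. Each block adds at most one strand, and breaking a cycle adds none. The next round therefore starts with

$$N'\le3g+2N_o,\qquad N_o'\le2s\le6g.$$

By Lemma 3.1,

$$N'+4N_o'\le27g+2N_o\le\tfrac12(N+4N_o).$$

Since also $g\le8t$, we have $N_o\le48t$ after one round and $N+4N_o\le312t$ after two. This bounds the number of rounds.

A watched function is within distance $D$ of zero or of a guard, and each variable changes by at most 1. So the function changes by at most $D$ during the round. A split from (1) replaces a gate of a branch node by a new one. By conservation, the new function agrees with the old one for the rest of Step 1. Steps 2 and 3 do not change these quantities. Each starts within $\frac12$ of $k$, and the claim follows. □

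**Lemma 3.3.** $\mathbb E[z]\le(1+\frac1p)x$.

**Proof.** Follow the value of the segment at one fixed end of an edge $e$. Its final value is at least $z_e$. The walk preserves its expectation, and it can otherwise increase only on the one occasion when the segment is marked.

In a block, the $p$ candidate stretches are disjoint. A break raises only values that are at least $\frac12$, so it at most doubles a value in the chosen stretch. The expectation therefore grows by a factor of at most $1+\frac1p$.

In part A, consider an odd cycle with $\ell\ge3$ runs. A segment lies in one stretch, or in the stretches of two adjacent runs. In the second case it has the sign of exactly one of them. Its value rises from $\frac12$ to 1 with probability at most $1/\ell\le\frac13$, which gives the factor $\frac43=1+\frac1p$. □

The tree, the subdivision and the number of moves have polynomial size. Splits are found by minimum cut computations, after fixing at most two gates or vertices on each side. Step lengths are found by linear programming with the same separation routine. Directions can be chosen integral and of polynomial bit length, so each move adds polynomially many bits to a common denominator. The algorithm thus runs in polynomial time.

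## 4. Connectivity of the rounded solution

In this section all weights and values are the final ones.

**Proof of Theorem 2.1.** In view of Lemmas 3.2 and 3.3, it remains to prove $z(\delta(S))\ge k-3\Delta$ for every $S$ that splits the terminals. Color a terminal red if it is in $S$ and blue otherwise. We construct a flow of this value from the red to the blue terminals, within the capacities $z$.

**Choosing one or two centers.** A gate is *mixed* if both of its sides in $\Gamma$ contain terminals of both colors.

Suppose first that no gate is mixed. Suppress the nodes of degree two, and direct each edge away from a monochromatic side, with leaf edges directed away from the leaves. A sink $\tau$ is a branch node all of whose branches are monochromatic. Let $X$ and $Y$ be the gates leading to its red and blue branches. By (1), (2) and Lemma 3.2, we have $d_\tau(X,W)\ge k-\Delta$ for all $W$. So the weights in $\tau$ support a flow of value $k-\Delta$ from the ports of $X$ to those of $Y$. We call $\tau$ the *center*.

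Otherwise the mixed gates form a subtree, since a gate between two mixed gates is mixed. Take two leaves of this subtree as the *centers*. At a center $\tau$, let $o$ be the mixed gate. All other branches at $\tau$ are monochromatic, and both colors occur among them. Define $X$ and $Y$ as before.

Delete the ports of $o$, and consider any partition $(W,W')$ of the inner vertices of $\tau$. The weight between $W\cup\mathrm{ports}(X)$ and $W'\cup\mathrm{ports}(Y)$ is

$$\frac{d_\tau(X,W)+d_\tau(Y,W')-d_\tau(o)}2\ \ge\ \frac{k-3\Delta}2 .$$

So each of the two centers supports an $X$–$Y$ flow of this value that avoids $o$.

The *region* of a center consists of the center, its gates $X\cup Y$, and the branches behind them. The regions are disjoint, and the flows in the centers have total value at least $k-3\Delta$. Each gate in a region has a *near* side, containing the center, and a *far* side.

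**Auxiliary weights.** We define weights $w$, depending on $S$, that let us extend these flows outward. On segments outside the stretches and the letters $\alpha,\gamma$ of the breaks, let $w$ be the final weight, which equals the value.

Now fix a break. Its letters, chords and gates are named as they were at the time of the break, and subdivided edges inherit $w$. Write $\alpha=(\mu;b_0,b_1)$ and $\beta_1=(\mu;b_1,b_2)$. Let $M$ be the subtree into which $\mu$ was later split. Putting $J_1$ in *state $s$* means that $w=s$ on its segments with the sign of $\alpha$, and $w=1-s$ on the others.

1. (*Rule* 1) Suppose $M$ contains a center. Give $\alpha$, $\beta_1$ and any chords of this break their final weights. Put $J_1$ in state $w(\alpha)$.
2. (*Rule* 2) Suppose $M$ contains no center. Then it lies wholly in one region or is disjoint from all regions. In the first case, let $h$ be the gate leading from $M$ towards the center. Set $w(\alpha)=\theta_1$ if $h\in\{b_0,b_1\}$, and $w(\beta_1)=1$ if $h\in\{b_1,b_2\}$. In all other cases set these to 0. Set $w=0$ on any chords of this break. Put $J_1$ in state $\theta_1$ if $h=b_0$, and in state 0 otherwise.

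Apply the symmetric rules to $\gamma$, $J_2$ and $\beta_q$. When $q=1$, the two applications agree on $\beta$. On the segments strictly between $\beta_1$ and $\beta_q$, let $w$ be the value.

We verify three properties of $w$.

*(i) The centers still support their flows.* Edges with an inner end in a center keep their weights. Two cancelling letters of a stretch join the same two gates, also after splits. Their total is 1 under both the final weights and $w$. A survivor or chord that passes through a center either keeps its final weight or has $w=1$. Thus the total weight joining any two gates of a center does not decrease.

*(ii) At each port of a gate in a region, the total $w$ on the far side is at least the total on the near side.* The two totals are equal except possibly at the ends of the letters $\alpha,\beta_1,\beta_q,\gamma$. By symmetry, it suffices to consider $\alpha$ and $\beta_1$. The segment before $\alpha$ has $w=\theta_1$. In state $s$, the first segment of $J_1$ has $w=s$ and the last has $w=1-s$.

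Under Rule 1, $M$ is on the near side of any such port that lies in a region. If $q\ge2$, we have equality at both ends of $\alpha$ and at the start of $\beta_1$. If the other end of $\beta_1$ lies in a region, the segment after it has $w=1$; when that segment is $\beta_q$, this follows from Rule 2. If $q=1$, then by (3) the totals inside $M$ at $v_0,\dots,v_5$ are

$$\theta_1,\quad \tfrac{\theta_1}2,\quad 1-\tfrac{\theta_1}2,\quad 1-\tfrac{\theta_2}2,\quad \tfrac{\theta_2}2,\quad \theta_2 .$$

These equal the totals outside $M$.

Under Rule 2, $M$ is on the far side of $h$ and on the near side of its other boundary gates. A letter with no end on $h$ has $w=0$, so the inequality holds at its ends. The remaining cases are as follows.

- If $h=b_0$, then $\alpha$ and the segments on both sides of it have $w=\theta_1$.
- If $h=b_2$, then $\beta_1$ and the last segment of $J_1$ have $w=1$.
- If $h=b_1$, then $J_1$ is in state 0, so the inequality holds at both its ends. The letter $\alpha$ and the segment before it have $w=\theta_1$. The letter $\beta_1$ and the segment after it have $w=1$. For $q=1$ this uses that $\gamma$ does not leave through $b_1$, so that $J_2$ is in state 0.

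*(iii) Every non-leaf node satisfies (1) under $w$.* In a non-closed node, the edges with an inner end keep their weights. In a closed node, $w$ respects the relation between the two token segments, so Lemma 2.2 applies.

**Extending the flow.** By (i), choose the flows in the centers within the capacities $w$. By (ii) and (iii), the flow arriving at a port can be continued through the next node, and so on away from the center. It eventually reaches terminals in the same branch, which have the required color. This gives a red–blue flow of value at least $k-3\Delta$ within the capacities $w$. In closed nodes we use subflows of the routings of Lemma 2.2.

**Removing the chords.** On every segment, $w$ is at most the value. Indeed, the state of $J_i$ is at most $\theta_i$, and all segments of the stretch with the sign of the run have value 1.

A chord carries the same flow along all its pieces. The chord $v_0v_3$ can carry flow only under Rule 1 with $\theta_1=1$, and then it carries at most $\frac12$. In that case $\alpha$ and all segments of $J_1$ have value 1 and $w=\frac12$. Reroute the flow of the chord along $\alpha$, $J_1$ and $\beta$, crossing each closed node by the spare path of Lemma 2.2. Treat $v_2v_5$ symmetrically.

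The only edge used by two of these reroutings is $\beta$. Its load is at most $w(\beta)+\frac{\theta_1}2+\frac{\theta_2}2=1$, which is its value.

The flow now uses only segments and respects their values. It is constant along each subdivided edge $e$, so it respects $z_e$. Hence $z(\delta(S))\ge k-3\Delta$, which completes the proof. □

## 5. The factor 4/3 is best possible

The example uses the odd-cycle obstruction that also arises in terminal backup [5].

**Proof of Theorem 1.3.** Take three terminals and $k$ disjoint triangles of non-terminals. Match the vertices of each triangle to the three terminals by edges of cost 0. Every triangle edge costs 1.

Set $x=1$ on the matching edges and $x=\frac12$ on the triangle edges. Each triangle carries one unit of flow from any given terminal to the other two. So $x$ is feasible, and the LP optimum is at most $\frac32k$.

In any subgraph, count for each terminal the maximum number of edge-disjoint paths from it to the other two, and add the three counts. The paths may be stopped at the first terminal they meet, so the total is a sum over the triangles. A triangle with 0, 1 or at least 2 chosen edges contributes at most 0, 2 or 3, respectively. This is at most one more than its cost.

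If the terminals are $(k-\lambda)$-edge-connected, the total is at least $3(k-\lambda)$. The cost of the subgraph is therefore at least

$$2k-3\lambda=\Big(\frac43-\frac{2\lambda}k\Big)\cdot\frac32k .\qquad\square$$
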